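# Optimal Discretization Rates for the Latent Twin Operator Encoder

Claude

*Autonomous unpublished manuscript*

## Abstract

The Latent Twin Operator of Verma, Chen and Chung compresses $N$ sensor readings into two Gaussian SetConv channels on a grid. Its authors bound the resulting discretization error by $O(N^{-2/(3D)})$ for $C^2$ states on a periodic $D$-dimensional domain. We show that the same channels, on $O(N)$ grid nodes, determine the state to the optimal accuracy $O(N^{-2/D})$, and to $O(N^{-s/D})$ for $C^s$ states. The reconstruction is explicit, never sees the sensor locations, has stability constant arbitrarily close to one, and does not need a periodic domain. For arbitrarily placed sensors with fill distance $\delta$, on a grid of spacing $h\ge 1/N$, its error is $O((\delta+h\log N)^s)$ at a suitable bandwidth. Lower bounds against all decoders show that the logarithm is necessary. They also locate the bandwidth threshold for order $s$ at $h\sqrt{(s-1)\log(1/h)/(2\pi^2)}$, including the constant.

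## 1 Introduction

Sensor networks change in size and layout, and they are often much denser in some regions than in others. A surrogate that serves all such configurations must convert its input to a common format. Whatever this conversion discards is lost to every later layer.

The *Latent Twin Operator* (LTO; Verma et al., 2026) uses a set convolution (SetConv; Gordon et al., 2020) for the conversion. It stores a kernel density and a Nadaraya–Watson average on a fixed grid. The main theorem of Verma et al. bounds the error of that average by $O(\ell^2+\delta/\ell)$, where $\ell$ is the bandwidth and $\delta$ the fill distance. It assumes $C^2$ states, periodicity, and an equal-volume partition adapted to the sensors. For $\delta\asymp N^{-1/D}$, optimizing $\ell$ gives $O(N^{-2/(3D)})$.

Two faster rates are known. Scaled Shepard averages achieve $O(N^{-1/D})$ on quasi-uniform points (Senger et al., 2017). Local polynomial reproduction achieves $O(\delta^s)$ for $C^s$ states when the individual locations and readings are available (Wendland, 2005). The LTO network has access to neither the locations nor the individual readings. We determine the accuracy that can be extracted from the two arrays it does receive.

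The contributions are as follows.

- **The optimal rate from unchanged channels.** Under the hypotheses of Verma et al., we improve $N^{-2/(3D)}$ to $N^{-2/D}$, and to $N^{-s/D}$ for $C^s$ states. This requires a new readout, since the plain average has worst-case order exactly $\delta+\ell^2$.
- **The exact cost of clustering.** If sensor counts in balls of radius $r$ vary by a factor $\Lambda$, at most polynomial in $1/h$, the best possible error has order $(r+h\log\Lambda)^s$ for $r\ge\sqrt D\,h$. The upper bound needs no partition condition and covers Lipschitz domains.
- **A sharp bandwidth threshold.** For bounded $\Lambda$ and $2\pi^2\ell^2/h^2=\beta\log(1/h)$, the best possible order in $h$ is $\min\{s,1+\beta\}$.

Section 2 gives the construction and the results. Section 3 discusses earlier work, and Section 4 describes the limitations. The proofs are in Appendix A.

## 2 The SetConv Readout

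Let $\mathbb T=\mathbb R^D/\mathbb Z^D$, with geodesic distance $|x-y|$ and closed balls $B(x,t)$. Let $\Omega\subset\mathbb T$ be closed. A context set $c_{\rm ctx}=\{c_1,\dots,c_N\}\subset\Omega$ has counting measure $\mu$ and fill distance $\delta=\sup_{x\in\Omega}\min_j|x-c_j|$. We treat scalar states, since vector states can be handled componentwise. The SetConv fields are

$$
\rho(x)=\int\kappa(x,y)\,d\mu(y),\qquad \nu(x)=\int\kappa(x,y)u(y)\,d\mu(y),\qquad \hat u=\nu/\rho .
$$

The encoder stores $\rho$ and $\hat u$, equivalently $\rho$ and $\nu$, on the grid $G=(h\mathbb Z/\mathbb Z)^D$, where $h=1/n$.

The LTO kernel is $\kappa_\ell(x,y)=e^{-|x-y|^2/(2\ell^2)}$. We also use the periodized Euclidean Gaussian $\kappa_\ell^\circ(x,y)=\sum_{k\in\mathbb Z^D}e^{-\|x-y+k\|_2^2/(2\ell^2)}$. A kernel is *admissible* if it is $\kappa_\ell$ with $\ell\le\sqrt h/4$, or $\kappa^\circ_\ell$ with any $\ell>0$.

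**Definition 2.1 (Readout).** A *readout* is any map $\mathcal R$ from pairs of arrays on $G$ to bounded functions on $\Omega$. With $P_Nu=(u(c_j))_j$, it induces the lifting $R_NP_Nu=\mathcal R(\rho|_G,\hat u|_G)$. Its discretization error over a class $\mathcal K$ is

$$
\epsilon_{\rm disc}(N)=\sup_{u\in\mathcal K}\ \sup_{x\in\Omega}|R_NP_Nu(x)-u(x)| .
$$

Every autoencoder placed after the SetConv layer is a readout, whatever its size or training.

**Assumption 2.2 (Regularity).**

(a) $\mathcal K$ is the unit ball of $C^s(\mathbb T)$ for an integer $s\ge1$.

(b) For some $\gamma>0$, every set $\Omega\cap B(x,t)$ with $x\in\Omega$ and $0<t\le1/4$ contains a ball of radius $\gamma t$.

(c) The context set is *$(r,\Lambda)$-balanced*, with $\Lambda\ge3$. This means that, for some $m>0$,

$$
m\le\mu(B(x,r))\le\Lambda m\qquad\text{for all }x\in\Omega .
$$

Condition (b) covers the torus and bounded Lipschitz domains rescaled to fit inside it. In the second case the grid extends beyond the domain. Condition (c) excludes no configuration, because every context set with $N\ge3$ is $(\delta,N)$-balanced.

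Verma et al. assume $s=2$ and the following *partition condition*: $\Omega=\mathbb T$, and $\mathbb T$ splits into cells $V_j\ni c_j$ of volume $1/N$ and diameter at most $2\delta$. For small $\delta$, such sets are $(3\delta,5^D)$-balanced (Lemma A.1).

Fix a tolerance $\eta\in(0,1)$. Unless stated otherwise, the constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $D,s,\gamma,\eta$.

**The limit of plain averaging.** We first determine the error of the lifting $R_NP_Nu=\hat u$ analyzed by Verma et al.

**Proposition 2.3 (Sharp error of the normalized channel).** *Let $s=2$ and $\kappa=\kappa_\ell$. Under the partition condition, for all $0<\ell\le1$,*

$$
\sup_{u\in\mathcal K}\|\hat u-u\|_\infty\lesssim\delta+\ell^2 .
$$

*For every $N=k^D$ there is a context set that satisfies the partition condition, has $\delta\asymp N^{-1/D}$, and satisfies the reverse inequality for all $0<\ell\le1$.*

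Thus $\delta/\ell$ can be replaced by $\delta$, but no bandwidth takes the plain average beyond first order. To go further we use the density channel. Put

$$
\Delta=r+h\log\Lambda,\qquad a=\frac{2\pi^2\ell^2}{h^2},\qquad \omega=\Lambda^2e^{-(1-\eta)a}.
$$

**Moments from the grid.** For a real trigonometric polynomial $f=\sum_\xi f_\xi e^{2\pi\mathrm i\xi\cdot y}$, define

$$
W_f(g)=\frac{h^D}{(2\pi\ell^2)^{D/2}}\sum_\xi f_\xi\,e^{2\pi^2\ell^2|\xi|^2}e^{2\pi\mathrm i\xi\cdot g},\qquad f^\sharp(y)=\sum_{g\in G}W_f(g)\kappa(g,y).
\tag{1}
$$

Writing $\langle\cdot,\cdot\rangle$ for the dot product of grid arrays, we have

$$
\langle W_f,\rho\rangle=\int f^\sharp\,d\mu,\qquad\langle W_f,\nu\rangle=\int f^\sharp u\,d\mu .
\tag{2}
$$

This is the deconvolution step of the nonuniform FFT (Dutt and Rokhlin, 1993). If $f$ has low degree, then $f^\sharp$ is close to $f$.

**Windows that suppress clusters.** Set

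$$
\theta=\frac{\eta}{2\sqrt D},\qquad q=\lceil\log\Lambda\rceil+s+D,\qquad b=\Big\lfloor\frac{\theta}{(2s+D+2)\Delta}\Big\rfloor,\qquad\tau=\frac1b .
$$

For small $\Delta$ we have $4\Delta\le\tau\lesssim\Delta$ and $(q+s)b\le\theta n$. We use the generalized Jackson kernel

$$
K(y)=\prod_{d=1}^D\Big(\frac{\sin\pi by_d}{b\sin\pi y_d}\Big)^{2q}.
$$

Its exponent grows with $\log\Lambda$ so that distant clusters cannot dominate a local average.

**Local solve.** Let $H=\Gamma\tau$, where $\Gamma\ge1$ is a constant fixed in the proof, and let $J=\binom{D+s-1}{D}$. For a query $x\in\Omega$, Lemma A.3 supplies nodes $z_1=x,z_2,\dots,z_J\in\Omega\cap B(x,H)$ and trigonometric Lagrange functions $L_1,\dots,L_J$. They do not depend on the sensors. With $K_i=K(\cdot-z_i)$, solve

$$
\sum_{j=1}^J\langle W_{K_iL_j},\rho\rangle\,\alpha_j=\langle W_{K_i},\nu\rangle,\qquad i=1,\dots,J,
\tag{3}
$$

and return $\alpha_1$. On the torus, evaluation at all grid nodes takes $J^2+J$ circular convolutions and a pointwise $J\times J$ solve. For $C^2$ states, $J=D+1$.

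**Theorem 2.4 (Explicit discretization error).** *There is $\varepsilon_0=\varepsilon_0(D,s,\gamma,\eta)>0$ with the following property. Suppose that Assumption 2.2 holds, the kernel is admissible, and $\Delta,\omega\le\varepsilon_0$. Then (3) is uniquely solvable, the lifting $R_N$ is linear, and*

$$
\|R_Nv\|_\infty\le(1+\eta)\max_j|v_j|,\qquad
\epsilon_{\rm disc}(N)\lesssim(r+h\log\Lambda)^s+\omega\,(r+h\log\Lambda).
$$

**Lower bounds.** Let $\mathcal E$ be the infimum, over all readouts, of the supremum of $\epsilon_{\rm disc}$ over all $(r,\Lambda)$-balanced context sets.

**Theorem 2.5 (Limits of every readout).** *Let $\Omega=\mathbb T$, $r\ge\sqrt D\,h$ and $\Lambda\ge3^D$, and let $\Delta$ be sufficiently small. For every admissible kernel,*

$$
\mathcal E\gtrsim r^s+\big(h\min\{\log\Lambda,a\}\big)^s+he^{-a}.
$$

*The bound already holds over context sets with $N\lesssim\Lambda h^{-D}$.*

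The three terms come from gaps between sensors, masking by clusters, and aliasing on the grid.

**Corollary 2.6 (Optimized discretization rate).** *Fix $\Lambda$, let $\eta\le1/(2s)$, and choose $n=\lceil1/r\rceil$ and $a=s\log n$. Under Assumption 2.2, $\epsilon_{\rm disc}(N)=O(r^s)$ as $r\to0$. In particular, under the partition condition a grid with $O(N)$ nodes gives error $O(\delta^s)$. If also $\delta\asymp N^{-1/D}$, then*

$$
\epsilon_{\rm disc}(N)=O(N^{-s/D}),
$$

*and no method based on $N$ point values has a better order. For i.i.d. sensors with a density bounded above and below on $\Omega$, the error is $O((\log N/N)^{s/D})$ with probability at least $1-1/N$.*

**Corollary 2.7 (Cost of clustering and bandwidth threshold).** *Assume the setting of Theorem 2.5, with $s\ge2$.*

*(i) If $\Lambda\le h^{-p}$ for a fixed $p$, then for small $h$, with constants also depending on $p$,*

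$$
\inf_{\text{admissible }\ell}\mathcal E\asymp(r+h\log\Lambda)^s .
$$

*(ii) Fix $\Lambda$, $r/h$ and $\beta>0$, and let $a=\beta\log(1/h)$. As $h\to0$,*

$$
\mathcal E=h^{\min\{s,\,1+\beta\}+o(1)} .
$$

*If $\beta>s-1$, then $\mathcal E$ has order exactly $h^s$.*

The parameter $r$ can be read from the density channel. One fixed model can therefore serve all sensor layouts.

**Corollary 2.8 (Discretization invariance for arbitrary placement).** *Assume (a) and (b), and let $\eta\le1/2$. Fix $h$ and a sensor budget $\bar N\ge\max\{n,3\}$. Use $\kappa_\ell$ with $a=2(s+2)\log\bar N$, assumed admissible. There is a single readout such that, for every nonempty context set with $N\le\bar N$, the lifting is linear with norm at most $1+\eta$, and*

$$
\epsilon_{\rm disc}(N)\lesssim(\delta+h\log\bar N)^s .
$$

*Conversely, let $\Omega=\mathbb T$, $s\ge2$ and $h^{-D-1}\le\bar N\le h^{-p}$, with $h$ small. For every admissible kernel and every readout, some context set with $N\le\bar N$ and $\delta\le\sqrt D\,h$ has error $\gtrsim(h\log\bar N)^s$, with a constant also depending on $p$.*

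**Consequence for forecasts.** Suppose that a surrogate predicts a state $u_t\in\mathcal K$ at the context points with maximum error $\epsilon_{\rm net}$. By linearity and stability, its lifted forecast has uniform error at most $\epsilon_{\rm disc}(N)+(1+\eta)\epsilon_{\rm net}$. Under the hypotheses of Verma et al., the discretization term is thus $O(N^{-2/D})$ in place of $O(N^{-2/(3D)})$.

## 3 Related Work

The closest work is Verma et al. (2026), which makes the discretization term of the Latent Twin theory (Chung et al., 2025) explicit. Gordon et al. (2020), Young (2026) and Hadži Veljković et al. (2026) give injectivity or inversion results for density and signal *fields* known on the continuum. Young also studies the approximation of Gaussian-process posteriors on regular grids. Our setting has finitely many grid values and possibly many more sensors than grid nodes, so exact inversion is unavailable.

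In scattered-data approximation, the upper bound of Proposition 2.3 at $\ell\asymp\delta$ is essentially the estimate of Senger et al. (2017). The exponent $s/D$ is classical when the sensor locations are known, and our error analysis follows the principle of stable local polynomial reproduction (Wendland, 2005). Fitting local polynomials from convolutions of a signal and its sampling density is the idea of normalized convolution (Knutsson and Westin, 1993). System (3) replaces its least-squares fit by matching averages over separated windows, which keeps the matrix near the identity under clustering.

Formula (1) comes from Gaussian gridding (Dutt and Rokhlin, 1993). Saturation terms of the form $e^{-a}$ are familiar from approximate approximations (Maz'ya and Schmidt, 1996). Lemma A.5 uses the quasi-periodic entire extension of Gaussian sums, a tool from sampling theory (Gröchenig et al., 2018). To our knowledge, the minimax results for the gridded channels are new, including the $h\log\Lambda$ law and the bandwidth threshold against all readouts.

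## 4 Discussion and Limitations

The results concern the information in the SetConv arrays. They do not show that training finds the readout (3), and they do not bound the error of the learned latent evolution.

The stability bound concerns perturbations of sensor readings. Rounding errors in the stored arrays can be amplified by deconvolution and by large density ratios. The constants are not optimized, and the bandwidth threshold is asymptotic: for $\ell=2h$, one already has $e^{-a}<10^{-34}$.

The lower bounds are proved on the torus. They cover all bandwidths for the periodized Gaussian, and $\ell\le\sqrt h/4$ for the geodesic Gaussian.

## 5 Conclusion and Future Work

The two SetConv channels retain enough information for optimal-order reconstruction at every integer smoothness. Clustering reduces the usable grid resolution by a factor of order $\log\Lambda$, and high order requires the bandwidth to exceed the grid spacing by a factor of order $\sqrt{\log(1/h)}$. Natural next questions concern quantized channels, noisy sensors, and learned attention kernels.

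**Reproducibility Statement.** The paper reports no experiments. Appendix A contains the proofs of all stated results.

## A Appendix: Deferred Proofs

We use two facts about the kernels. First, both factor over coordinates. For product context sets and states depending only on $y_1$, channel computations therefore reduce to $D=1$. Second, every term of $\kappa_\ell^\circ-\kappa_\ell$ comes from a lift at distance at least $1/2$. Hence, for $\ell\le\sqrt h/4$,

$$
0\le\kappa^\circ_\ell-\kappa_\ell\lesssim e^{-1/(8\ell^2)}\le e^{-2n},\qquad a\le\pi^2n/8\le5n/4 .
\tag{4}
$$

### A.1 Sensor counts and the plain average

**Lemma A.1 (Sensor counts).** *Under Assumption 2.2 with $r\le1/4$, put $\lambda=mr^{-D}$. Then*

$$
\mu(B(z,t))\lesssim\Lambda\lambda t^D\quad(z\in\mathbb T,\ t\ge r),\qquad
\mu(B(z,t))\gtrsim\lambda t^D\quad(z\in\Omega,\ r\le t\le\tfrac14).
$$

*Under the partition condition with $\delta\le1/20$, the context set is $(3\delta,5^D)$-balanced with $\lambda\asymp N$.*

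**Proof of Lemma A.1.** A maximal $r$-separated subset of $\Omega\cap B(z,t)$ has $\lesssim(t/r)^D$ points. Its $r$-balls cover that set, which gives the upper bound.

The lower bound is immediate if $t\le2r$. Otherwise, Fubini's theorem gives

$$
mt^D\lesssim\int_{\Omega\cap B(z,t/2)}\mu(B(x,r))\,dx\lesssim r^D\mu(B(z,t)).
$$

Under the partition condition, the cells of the sensors in $B(x,3\delta)$ cover $B(x,\delta)$ and lie in $B(x,5\delta)$. Comparing volumes proves the last claim with $m=N|B(x,\delta)|$. ∎

**Proof of Proposition 2.3 (Sharp error of the normalized channel).** For the upper bound we may assume $\delta\le1/20$, since the error is at most $2$. Put $r=3\delta$.

Suppose $\ell\le r$. Since $\rho(x)\ge me^{-r^2/(2\ell^2)}$,

$$
|\hat u(x)-u(x)|\lesssim r+\frac1m\int_{|y-x|>r}|y-x|\,e^{-(|y-x|^2-r^2)/(2r^2)}\,d\mu(y)\lesssim r .
$$

The last step applies Lemma A.1 on dyadic shells.

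Suppose $r\le\ell\le1$. Lemma A.1 gives $\rho(x)\gtrsim N\ell^D$. The function $F(y)=\kappa_\ell(x,y)(u(y)-u(x))$ is Lipschitz, with $|\nabla F(y)|\lesssim e^{-|y-x|^2/(4\ell^2)}$ almost everywhere. Since $2\delta\le\ell$, we get $|F(c_j)-F(y)|\lesssim\delta e^{-|y-x|^2/(8\ell^2)}$ for $y\in V_j$. Therefore

$$
\Big|\sum_jF(c_j)-N\int_{\mathbb T}F\Big|\lesssim N\delta\ell^D .
$$

Taylor expansion on the unit cube centered at $x$ gives $|\int F|\lesssim\ell^{D+2}$, because the linear term is odd. Dividing by $\rho(x)$ proves the upper bound.

For the lower bound, let $\sigma=1/(k+1)$ and take the sensors $\{\sigma,2\sigma,\dots,k\sigma\}^D$. Here $\delta=\sqrt D\sigma$, and the cubes of side $1/k$ verify the partition condition. We reduce to $D=1$, where the sensors form a lattice with the point $0$ deleted.

For $x\in(\sigma/2)\mathbb Z$, let $u(y)=\sin2\pi(y-x)$. The full lattice is symmetric about $x$, so

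$$
|\hat u(x)-u(x)|=\kappa_\ell(x,0)\,|\sin2\pi x|/\rho(x).
$$

If $\ell\le4\sigma$, take $x=\sigma/2$. Then $\rho(x)\lesssim\kappa_\ell(x,0)$, so the error is $\gtrsim\sigma\gtrsim\delta+\ell^2$.

If $\ell>4\sigma$, take $x\in(\sigma/2)\mathbb Z\cap[\ell/8,\ell/4]$. Then $\rho(x)\lesssim\ell/\sigma$, so the error is again $\gtrsim\sigma$. In this case $[\ell/4,\ell/2]$ also contains $\gtrsim\ell/\sigma$ sensors. Thus $u(y)=1-\cos2\pi y$ has error $\gtrsim\ell^2$ at $0$.

A fixed multiple of each test function lies in $\mathcal K$. ∎

### A.2 The upper bound

Throughout this subsection the hypotheses of Theorem 2.4 hold, with $\varepsilon_0$ small enough that $H\le1/8$. The constants in Lemmas A.2 and A.3 do not depend on $\Gamma$.

**Lemma A.2 (Window moments).** *Let $M(z)=\int K(y-z)\,d\mu(y)$ and $0\le k\le s$. For $z\in\Omega$,*

$$
M(z)\gtrsim\Lambda^{-1}\lambda\tau^D,\qquad\int K(y-z)|y-z|^k\,d\mu(y)\lesssim\tau^kM(z).
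\tag{5}
$$

*For every $z\in\mathbb T$,*

$$
\int K(y-z)|y-z|^k\,d\mu(y)\lesssim\Lambda\lambda\tau^{D+k}.
\tag{6}
$$

**Proof of Lemma A.2.** For $|y|\le\tau/4$, the inequality $\sin t/t\ge1-t^2/6$ gives

$$
K(y)\ge(1-\pi^2/96)^{2q}\ge e^{-q}\gtrsim\Lambda^{-1}.
$$

Since $\tau/4\ge r$, Lemma A.1 proves the first bound in (5).

We also have $0\le K(y)\le\min\{1,(\sqrt D\tau/(2|y|))^{2q}\}$. Put $t_j=2^{j+1}\sqrt D\tau$. On the shell $t_j<|y-z|\le t_{j+1}$, the window is at most $16^{-q}4^{-jq}$. Since $16^q\ge\Lambda^2$ and $2q\ge D+s+1$,

$$
\int_{|y-z|>t_0}K(y-z)|y-z|^k\,d\mu\lesssim16^{-q}\Lambda\lambda\tau^{D+k}\sum_{j\ge0}2^{j(D+k-2q)}\lesssim\Lambda^{-1}\lambda\tau^{D+k}.
$$

The integral over $B(z,t_0)$ is at most $t_0^kM(z)$, which proves the second bound in (5). It is also at most $t_0^k\mu(B(z,t_0))$, which proves (6). ∎

**Lemma A.3 (Local basis).** *For $x\in\Omega$, let $\Pi_x$ be the space of polynomials of total degree less than $s$ in the variables*

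$$
\chi_d(y)=\frac{\sin2\pi(y_d-x_d)}{2\pi H},\qquad d=1,\dots,D.
$$

*There are nodes $z_1=x,z_2,\dots,z_J\in\Omega\cap B(x,H)$ and a basis $L_1,\dots,L_J$ of $\Pi_x$ such that $L_j(z_i)=\delta_{ij}$, $\sum_jL_j=1$, and*

$$
|L_j(y)-\delta_{ij}|\lesssim\sum_{k=1}^{s-1}\big(|y-z_i|/H\big)^k\qquad(y\in\mathbb T).
\tag{7}
$$

**Proof of Lemma A.3.** On $B(x,H)$, each $\partial_d\chi_d$ lies between $1/(\sqrt2H)$ and $1/H$. By condition (b), $\chi(\Omega\cap B(x,H))$ contains an axis-parallel cube of side $\gamma/\sqrt D$, and it lies in the unit ball. Translate into this cube a fixed $J$-point set that is unisolvent for polynomials of degree less than $s$. Its Lagrange polynomials $p_j$ have bounded coefficients.

Since $\sum_jp_j(0)=1$, we may relabel so that $|p_1(0)|\ge1/J$. Replace the first node by $0$. The new Lagrange polynomials are $p_1/p_1(0)$ and $p_j-p_j(0)p_1/p_1(0)$ for $j\ge2$. Their coefficients are still bounded.

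Compose these polynomials with $\chi$ to obtain the $L_j$, and pull back the nodes. Expanding about $\chi(z_i)$ and using $|\chi(y)-\chi(z_i)|\le|y-z_i|/H$ gives (7). ∎

**Lemma A.4 (Local aliasing error).** *Let $M_i=M(z_i)$. For $f=K_i$ and for $f=K_iL_j$,*

$$
\int|f^\sharp-f|\,d\mu\lesssim\omega M_i .
$$

*Moreover,*

$$
\int|K_i^\sharp-K_i|\,|y-z_i|\,d\mu(y)\lesssim\omega\tau M_i .
$$

**Proof of Lemma A.4.** All these functions have frequencies in $[-\theta n,\theta n]^D$, because $(q+s)b\le\theta n$. Also $(1-\eta)a\ge1$, because $\omega\le1$ and $\Lambda\ge3$.

*Periodized kernel.* Insert the Fourier series

$$
\kappa^\circ_\ell(g,y)=(2\pi\ell^2)^{D/2}\sum_\zeta e^{-2\pi^2\ell^2|\zeta|^2}e^{2\pi\mathrm i\zeta\cdot(y-g)}
$$

into (1). The sum over $g$ keeps only $\zeta\in\xi+n\mathbb Z^D$. This gives the exact identity

$$
f^\sharp(y)-f(y)=\sum_{k\in\mathbb Z^D\setminus\{0\}}e^{-a|k|^2}e^{2\pi\mathrm ink\cdot y}f(y+\mathrm it_k),\qquad t_k=2\pi\ell^2nk .
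\tag{8}
$$

For a finite exponential sum $F$ with frequencies in $[-\theta n,\theta n]^D$, put $\|F\|_*=\sup_{z\in\mathbb R^D}\sum_j|F(c_j+z)|$, using fixed lifts of the sensors. We claim that

$$
\sum_j|F(c_j+\mathrm it)|\le e^{2\pi\theta n\|t\|_1}\|F\|_*\qquad(t\in\mathbb R^D).
\tag{9}
$$

For unimodular numbers $e_j$, the function $\zeta\mapsto\sum_je_jF(c_j+\zeta t)$ has exponential type at most $2\pi\theta n\|t\|_1$. It is bounded by $\|F\|_*$ on $\mathbb R$. An entire function of exponential type at most $\sigma$ that is bounded by $S$ on $\mathbb R$ is bounded by $Se^{\sigma|\operatorname{Im}\zeta|}$ (Boas, 1954, Ch. 6). Evaluating at $\zeta=\mathrm i$ and choosing the $e_j$ to align the terms proves (9).

At $t=t_k$, the exponent in (9) is $2\theta a\|k\|_1\le\eta a|k|^2$. Hence

$$
\sum_{k\ne0}e^{-a|k|^2}\sum_j|F(c_j+\mathrm it_k)|\lesssim e^{-(1-\eta)a}\|F\|_* .
\tag{10}
$$

By (5), (6) and (7), $\|f\|_*\lesssim\Lambda\lambda\tau^D\lesssim\Lambda^2M_i$. Together with (8) and (10), this proves the first estimate.

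For the second, apply (10) to $F_d(y)=K_i(y)\sin\pi(y_d-z_{i,d})$. Its frequencies lie in the same cube, and (5) and (6) give $\|F_d\|_*\lesssim\Lambda^2\tau M_i$. Since $|\sin(v+\mathrm iw)|\ge|\sin v|$ for real $v,w$,

$$
|y-z_i|\,|K_i(y+\mathrm it_k)|\le\sum_d|F_d(y+\mathrm it_k)| .
$$

The second estimate now follows from (8).

*Geodesic kernel.* The decay of $K$ and (7) give $\|f\|_\infty\lesssim1$. There are $\lesssim n^D$ frequencies, each multiplier $e^{2\pi^2\ell^2|\xi|^2}$ is at most $e^{a/4}$, and $\ell^{-1}\lesssim n$. Thus $\sum_g|W_f(g)|\lesssim n^{2D}e^{a/4}$. By (4), changing the kernel changes $f^\sharp$ uniformly by

$$
\lesssim n^{2D}e^{a/4-2n}\lesssim h^{D+1}e^{-a}.
$$

Since $\mu(\mathbb T)\lesssim\Lambda\lambda$ and $h\le\tau$, this adds $\lesssim\omega hM_i$ to either integral. ∎

**Proof of Theorem 2.4 (Explicit discretization error).** Fix $x\in\Omega$ and divide row $i$ of (3) by $M_i$. By (2), the system becomes $A\alpha=w$, where

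$$
A_{ij}=\frac1{M_i}\int(K_iL_j)^\sharp\,d\mu,\qquad w_i=\frac1{M_i}\int K_i^\sharp u\,d\mu .
$$

*Stability.* By (5), (7) and Lemma A.4,

$$
|A_{ij}-\delta_{ij}|\le C(\Gamma^{-1}+\omega),\qquad|w_i|\le(1+C\omega)\max_j|u(c_j)|,
$$

with $C$ independent of $\Gamma$. Choose $\Gamma$ large and then $\varepsilon_0$ small, so that $\|A-I\|_{\infty\to\infty}\le\eta/4$ and $C\omega\le\eta/4$. Then $A$ is invertible, $\alpha_1$ is linear in the readings, and

$$
|\alpha_1|\le\frac{1+\eta/4}{1-\eta/4}\max_j|u(c_j)|\le(1+\eta)\max_j|u(c_j)| .
$$

*Accuracy.* The map $f\mapsto f^\sharp$ is linear and $\sum_jL_j=1$. Hence the readout reproduces constants exactly. After subtracting $u(x)$, we may assume that $u(x)=0$ and $\|u\|_{C^s}\lesssim1$.

The functions $\sin2\pi(y_d-x_d)$ are smooth coordinates on $B(x,1/8)$. Taylor expansion in them gives $P\in\Pi_x$ with

$$
|u(y)-P(y)|\lesssim|y-x|^s .
$$

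This bound extends to all of $\mathbb T$, since $u$ and $P$ are uniformly bounded. Put $\alpha_j^*=P(z_j)$. Then $P=\sum_j\alpha_j^*L_j$, $\alpha_1^*=0$ and $|\alpha_j^*|\lesssim H$. We have

$$
M_i(w-A\alpha^*)_i=\int K_i(u-P)\,d\mu+\int(K_i^\sharp-K_i)u\,d\mu-\sum_j\alpha_j^*\int\big((K_iL_j)^\sharp-K_iL_j\big)\,d\mu .
$$

Use $|y-x|\le|y-z_i|+H$ and $|u(y)|\lesssim|y-x|$. By (5), the first term is $\lesssim H^sM_i$. By Lemma A.4, the other two are $\lesssim\omega HM_i$. Since $\|A^{-1}\|_{\infty\to\infty}\le2$ and $H\asymp\Delta$, we obtain $|\alpha_1|\lesssim\Delta^s+\omega\Delta$. ∎

### A.3 The lower bound

**Lemma A.5 (Growth across a gap).** *Let $D=1$, let the kernel be admissible, and let $n$ exceed an absolute constant. Let $V$ be the real span of $\{\kappa(g,\cdot):g\in G\}$, and put $\sigma=h/200$. For an integer $1\le k\le a/4$ with $2k\sigma<1$, let*

$$
Y=(\sigma\mathbb Z/\mathbb Z)\setminus\{\sigma,2\sigma,\dots,k\sigma\}.
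$$

*Then $\|\varphi\|_\infty\le16\cdot8^k\max_Y|\varphi|$ for all $\varphi\in V$.*

**Proof of Lemma A.5.** *Periodized kernel.* Write $\varphi(y)=\sum_{j\in\mathbb Z}v_je^{-(y-jh)^2/(2\ell^2)}$ with $n$-periodic coefficients, and put $S=\|\varphi\|_\infty$. This function is entire and $1$-periodic. For $T=2\pi\ell^2n$, expanding the square gives

$$
\varphi(y\pm\mathrm iT)=e^ae^{\mp2\pi\mathrm iny}\varphi(y).
$$

The three-lines theorem yields $|\varphi(y+\mathrm it)|\le e^{\pi n|t|}S$ for $|t|\le T$. For $1\le j\le a$, Cauchy's estimate on a circle of radius $j/(\pi n)\le T$ then gives

$$
\|\varphi^{(j)}\|_\infty\le(e\pi n)^jS\le(9n)^jS .
\tag{11}
$$

The case $j=1$ implies $S\le2\max_{\sigma\mathbb Z}|\varphi|$.

The points $0,-\sigma,\dots,-(k-1)\sigma$ lie in $Y$. Let $\nabla_\sigma$ be the backward difference with step $\sigma$. For $1\le i\le k$, Newton's formula gives, for some real $\xi$,

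$$
\varphi(i\sigma)=\sum_{j=0}^{k-1}\binom{i+j-1}{j}\nabla_\sigma^j\varphi(0)+\binom{i+k-1}{k}\sigma^k\varphi^{(k)}(\xi).
$$

Every binomial coefficient here is at most $4^k$, and $|\nabla_\sigma^j\varphi(0)|\le2^j\max_Y|\varphi|$. By (11),

$$
|\varphi(i\sigma)|\le8^k\max_Y|\varphi|+0.18^kS .
$$

Thus $S\le2\cdot8^k\max_Y|\varphi|+0.36\,S$, and so $S\le4\cdot8^k\max_Y|\varphi|$.

*Geodesic kernel.* Let $\varphi=\sum_gv_g\kappa_\ell(g,\cdot)$. Let $\varphi^\circ$ be the periodized sum with the same coefficients, and put $S=\|\varphi^\circ\|_\infty$. The Fourier coefficient of $\varphi^\circ$ at $\xi$ is

$$
\sqrt{2\pi}\,\ell\,e^{-2\pi^2\ell^2\xi^2}\sum_gv_ge^{-2\pi\mathrm i\xi g}.
$$

Discrete Fourier inversion over $-n/2<\xi\le n/2$ gives $|v_g|\lesssim\ell^{-1}e^{a/4}S\lesssim ne^{a/4}S$. By (4) and $8^k\le e^{0.52a}$,

$$
8^k\|\varphi-\varphi^\circ\|_\infty\lesssim n^2e^{0.77a-2n}S\le n^2e^{-n}S .
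$$

For large $n$, the left side is at most $S/8$. The periodized case then gives $S\le4\cdot8^k\max_Y|\varphi|+S/2$. Since $\|\varphi\|_\infty\le2S$, the lemma follows. ∎

**Proof of Theorem 2.5 (Limits of every readout).** If two inputs give identical arrays, every readout errs on one of them by at least half the distance between their states. We construct such a pair for each term. The states have $C^s$ norm $\lesssim1$, which suffices after rescaling.

Balance is checked as follows. Tile $\mathbb T$ by equal cubes and assign between $1$ and $\Lambda'$ sensors to each, all within $r/2$ of every point of that cube. Comparing the volumes of balls of radii $r/2$ and $3r/2$ shows that the set is $(r,3^D\Lambda')$-balanced. With $\Lambda'=1$, this covers every translated cubic lattice of spacing at most $r/\sqrt D$.

*Step 1: gaps.* Take the lattice of spacing $1/\lceil\sqrt D/r\rceil$. A smooth bump $u$ of height $\asymp r^s$ fits between its points. The states $u$ and $-u$ give identical arrays, so $\mathcal E\gtrsim r^s$.

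*Step 2: aliasing.* Take the two context sets $G\pm(h/4)e_1$. They have the same density array, because the kernel is even in each coordinate. Reduce to $D=1$ and define

$$
\Theta=\sum_{y\in G+h/4}\kappa(0,y)e^{2\pi\mathrm iy}=|\Theta|e^{\mathrm i\phi}.
$$

On their respective context sets, the states $u_\pm(y)=\cos(2\pi y\mp\phi)$ both give $\nu(g)=|\Theta|\cos2\pi g$. Hence $\mathcal E\gtrsim|\sin\phi|$.

For the periodized kernel, Poisson summation shows that $\Theta$ is a positive multiple of $\sum_{j\in\mathbb Z}Q^{j^2}Z^j$, where $Q=e^{-a}$ and $Z=\mathrm ie^{2ah}$. Jacobi's triple product states that

$$
\sum_{j\in\mathbb Z}Q^{j^2}Z^j=\prod_{j\ge1}(1-Q^{2j})(1+Q^{2j-1}Z)(1+Q^{2j-1}Z^{-1}).
$$

Taking arguments gives

$$
\phi=\sum_{j\ge1}\Big(\arctan e^{-(2j-1-2h)a}-\arctan e^{-(2j-1+2h)a}\Big)=\sum_{j\ge1}\int_{(2j-1-2h)a}^{(2j-1+2h)a}\frac{dt}{2\cosh t}.
$$

The intervals are disjoint subsets of $[0,\infty)$, so $\phi\le\pi/4$. Since $1/\cosh t\ge e^{-t}$ there,

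$$
\phi\ge\frac{\sinh(2ah)}{2\sinh a}\ge\frac{ah}{\sinh a}\ge he^{-a}.
$$

For the geodesic kernel, write $\Theta^\circ$ for the periodized value. The terms of $\Theta$ with $|y|\le1/4$ have nonnegative real part. Hence, for large $n$,

$$
\operatorname{Re}\Theta\ge e^{-h^2/(32\ell^2)}\cos(\pi h/2)-ne^{-1/(32\ell^2)}\ge\tfrac12e^{-h^2/(32\ell^2)} .
$$

By (4),

$$
|\Theta^\circ/\Theta-1|\lesssim ne^{-(1-h^2/4)/(8\ell^2)}\lesssim ne^{-2n}=o(he^{-a}).
$$

The two arguments therefore differ by $o(he^{-a})$, uniformly in admissible $\ell$. Thus $\mathcal E\gtrsim he^{-a}$ for both kernels.

*Step 3: masking.* Let $k=\lfloor\frac14\min\{\log\Lambda,a\}\rfloor$. If $k=0$, Step 1 already gives the middle term, so assume $k\ge1$. We work in $D=1$, with $\sigma$, $Y$ and $V$ as in Lemma A.5. In higher dimensions, take the product with $\sigma\mathbb Z/\mathbb Z$ in the remaining coordinates. The lemma applies because $\Delta$ is small.

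Put one sensor at each of $\sigma,\dots,k\sigma$. For each $y\in Y$, put $\Lambda'=\lfloor\Lambda/3^D\rfloor$ distinct sensors within distance $\epsilon\le\sigma/4$ of $y$. The resulting set is $(r,\Lambda)$-balanced and has $\lesssim\Lambda h^{-D}$ points.

Let $\bar\varphi(y)$ be the mean of $\varphi$ over the cluster at $y$. The space $V$ is finite-dimensional and consists of continuous functions. So for small $\epsilon$, Lemma A.5 gives

$$
\|\varphi\|_\infty\le32\cdot8^k\max_Y|\bar\varphi|\qquad(\varphi\in V).
\tag{12}
$$

Fix $\psi\in C_c^\infty(-\frac12,\frac12)$ with $0\le\psi\le1$ and $\psi=1$ on $[-\frac14,\frac14]$. Put $L=(k+1)\sigma$ and $u_0(y)=L^s\psi(y/L-\frac12)$, extended periodically. For small $\epsilon$, this bump vanishes on all clusters.

By (12) and the Hahn–Banach theorem in $(\mathbb R^Y,\|\cdot\|_\infty)$, there are numbers $w_y$ such that

$$
\sum_{i=1}^ku_0(i\sigma)\varphi(i\sigma)=\sum_{y\in Y}w_y\bar\varphi(y)\quad(\varphi\in V),\qquad\sum_{y\in Y}|w_y|\le32\cdot8^kkL^s .
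$$

Define

$$
u=u_0-\sum_{y\in Y}\frac{w_y}{\Lambda'}\,\psi\Big(\frac{\cdot-y}{\sigma}\Big).
$$

Then $\int u\varphi\,d\mu=0$ for every $\varphi\in V$, so $\nu$ vanishes on the whole grid. Since $k\le\frac14\log\Lambda$ and $\Lambda'\gtrsim\Lambda$,

$$
\|u\|_{C^s}\lesssim1+\frac{8^kk(k+1)^s}{\Lambda}\lesssim1 .
$$

The correction terms vanish at $L/2$, so $u(L/2)=L^s$. The states $u$ and $-u$ give identical arrays. Therefore $\mathcal E\gtrsim L^s\gtrsim(h\min\{\log\Lambda,a\})^s$. ∎

### A.4 The corollaries

**Proof of Corollary 2.6 (Optimized discretization rate).** The stated choices give $\Delta=O(r)$ and $\omega\le\Lambda^2h^{s-1/2}$. For small $r$ they also give $\ell\le\sqrt h/4$. Theorem 2.4 then yields error $O(r^s)$.

Under the partition condition, take $r=3\delta$ and $\Lambda=5^D$. The $\delta$-balls around the sensors cover $\mathbb T$, so $n^D\lesssim\delta^{-D}\lesssim N$.

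For optimality, divide $\mathbb T$ into more than $N$ equal cubes of side $\asymp N^{-1/D}$. The interior of one cube contains no sensor, and it supports a bump in $\mathcal K$ of height $\asymp N^{-s/D}$.

For i.i.d. sensors, take $r=C(\log N/N)^{1/D}$ and an $(r/2)$-net of $\Omega$ with $O(N)$ points. By (b), the balls of radii $r/2$ and $2r$ around net points have expected counts of order $Nr^D$. For large $C$, Chernoff's inequality and a union bound place all these counts within a factor two of their means, with probability at least $1-1/N$. Every $B(x,r)$ with $x\in\Omega$ contains one of the small balls and lies in one of the large ones. The context set is therefore $(r,\Lambda)$-balanced with bounded $\Lambda$. ∎

**Proof of Corollary 2.7 (Cost of clustering and bandwidth threshold).** For the upper bound in (i), take $\eta=1/2$ and $a=2(2p+s)\log(1/h)$. This is admissible for small $h$, and $\omega\le h^s$. Apply Theorem 2.4.

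For the lower bound, apply Theorem 2.5 in two cases:

- If $a\ge\frac12\log(1/h)$, then $\min\{\log\Lambda,a\}\gtrsim\log\Lambda$.
- Otherwise $he^{-a}\ge h^{3/2}\gtrsim(h\log\Lambda)^s$, because $s\ge2$.

For (ii), Theorem 2.5 bounds $\mathcal E$ below by a multiple of $h^s+h^{1+\beta}$. For every fixed $\eta\in(0,1)$, Theorem 2.4 gives $\mathcal E=O(h^s+h^{1+(1-\eta)\beta})$. Both claims follow by taking $\eta$ small. ∎

**Proof of Corollary 2.8 (Discretization invariance for arbitrary placement).** Let $d(g)$ be the distance from $g$ to the nearest sensor. Then

$$
e^{-d(g)^2/(2\ell^2)}\le\rho(g)\le\bar Ne^{-d(g)^2/(2\ell^2)}.
$$

Hence $t(g)=\ell\sqrt{2\log(\bar N/\rho(g))}$ satisfies $d(g)\le t(g)\le d(g)+\ell\sqrt{2\log\bar N}$. Define

$$
r=\sqrt D\,h+\max\{t(g):g\in G,\ \operatorname{dist}(g,\Omega)\le\sqrt D\,h\}.
$$

This number is computed from the density array alone, and $\delta\le r\lesssim\delta+h\log\bar N$. The context set is $(r,\bar N)$-balanced with $m=1$. With $\Lambda=\bar N$, we have $\omega\le\bar N^{-s}\le h^s\le\Delta$.

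If $\Delta\le\varepsilon_0$, apply (3) with these parameters and use Theorem 2.4. Otherwise return zero, whose error is at most $1\lesssim\Delta^s$. The choice does not depend on the readings, so linearity and stability are preserved.

For the converse, apply the lower bound of Corollary 2.7(i) with $r=\sqrt D\,h$ and $\Lambda=h^{-1/2}$. The context sets in its proof have $\delta\le r$ and $O(h^{-D-1/2})$ points, which is at most $\bar N$ for small $h$. Finally, $\log\Lambda\asymp\log\bar N$. ∎
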